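\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\ZZ{\mathcal{Z}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Aassumption}{Assumption}
\newtheorem{Iassumption}{Assumption}
\renewcommand{\theAassumption}{A\arabic{Aassumption}}
\renewcommand{\theIassumption}{I\arabic{Iassumption}}

\begin{document}

\title{The sharp mesh condition for truncated high order semi-Lagrangian schemes for Hamilton-Jacobi-Bellman equations in large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-Lagrangian schemes with a truncated high order interpolator are known to converge when the mesh size $\Delta x$ and the time step $h$ satisfy $\Delta x=o(h)$. Linear interpolation only needs $\Delta x^2=o(h)$. We prove that this gap cannot be closed. Take any local, translation invariant tensor product interpolator, linear or not, which is exact on quadratic polynomials and commutes with affine changes of the values. Then there is a dimension $N$ in which, among meshes with $\Delta x^2=o(h)$, the truncated scheme converges uniformly on $\R^N$ for all smooth uniformly elliptic Bellman equations under the usual assumptions if and only if $\Delta x=o(h)$. In this dimension the term $\Delta x/h$ of the known error bound is attained in the worst case, up to $O(h)$. For the quadratic interpolator we also give a first order equation in dimension three for which, whenever $h=o(\Delta x)$, discrete functions with vanishing residual converge to a wrong limit.
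\end{abstract}

\noindent {\bf Keywords:} Hamilton-Jacobi-Bellman equations, semi-Lagrangian schemes, non monotone schemes.
\vspace{2mm}

\noindent {\bf MSC2020:} 49L25, 65N12, 65N15.

\section*{Introduction}

This paper deals with the approximation of the stationary Hamilton-Jacobi-Bellman equation
\begin{equation}
\label{HJB}
u+\sup_{\alpha\in\A}\left\{-\mathrm{tr}[a^\alpha(x)\D^2u]-b^\alpha(x)\cdot\D u-f^\alpha(x)\right\}=0\quad\mbox{in }\R^N,
\end{equation}
where $a^\alpha=\frac12\sigma^\alpha(\sigma^\alpha)^t$ and $\sigma^\alpha$ is an $N\times P$ matrix with columns $\sigma^\alpha_i$. Given a time step $h$ and a grid with cells of size $\Delta x$, the semi-Lagrangian scheme of Camilli and Falcone \cite{CF95} looks for a fixed point of
\begin{equation}
\label{T}
(TU)(x)=\inf_{\alpha\in\A}\Big\{\frac{1-h}{2P}\sum_{i=1}^P\sum_\pm(JU)\big(x+hb^\alpha(x)\pm\sqrt{hP}\,\sigma_i^\alpha(x)\big)+hf^\alpha(x)\Big\}.
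\end{equation}
Here $x$ is a node and $J$ is an interpolator. The points where $JU$ is evaluated are called the feet. In practice one computes the iterates $T^k0$.

With multilinear interpolation the scheme is monotone. By the theorem of Barles and Souganidis \cite{BS91} it converges under the consistency condition $\Delta x^2=o(h)$, see \cite{DJ13}. To gain accuracy, Warin \cite{War13,War16} replaced it by high order interpolation at the Gauss Lobatto Legendre (GLL) nodes, truncated between the smallest and the largest nodal value of each cell. The scheme is then almost monotone, and its error is at most
\begin{equation}
\label{known}
C\left(h^{1/4}+\Delta x/h\right).
\end{equation}
This gives convergence only if $\Delta x=o(h)$, so the theory asks the accurate interpolator to work on a much finer grid than the linear one. The two dimensional tests of \cite{War13}, on the other hand, are run with $\Delta x/h>30$, and the quadratic interpolator is by far the best. It is natural to suspect that the condition $\Delta x=o(h)$ only comes from the proof.

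Conditions of the same kind appear throughout the literature on these schemes. For first order equations, Ferretti \cite{Fer02} proved convergence under $\Delta x=O(h^2)$, and the same condition is used for CWENO interpolation in \cite{CFPS25}. Basti and Camilli \cite{BC26} recently weakened the latter result to the condition $\Delta x=o(h)$, in dimension one and for uniformly convex Hamiltonians. Value iteration for almost monotone schemes is studied in \cite{BFF15}. On the negative side, particular non monotone finite difference schemes are known to fail \cite{Obe06,PFV03}, and wrong limits have been observed numerically for some WENO reconstructions \cite{BL06}. We know of no earlier result showing that a condition like $\Delta x=o(h)$ is necessary.

We prove that it is. Our assumptions on the interpolator are that it is a translation invariant tensor product, that it commutes with affine changes of the values, and that it overshoots on a suitable periodic sequence. Overshoot is automatic for local interpolators which are exact on quadratic polynomials. For each such interpolator there is a dimension $N$ in which the following holds for meshes with $\Delta x^2=o(h)$.
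\begin{itemize}
\item For each fine enough mesh there is a smooth equation, with constant diffusion matrices close to the identity, for which the truncated iteration $T^k0$ converges to a fixed point whose error is at least $\kappa\min(1,\Delta x/h)-Ch$ at every node (Theorem \ref{thmBound}).
\item Along a given sequence of meshes, the truncated scheme converges uniformly on $\R^N$ for every smooth uniformly elliptic equation satisfying the usual assumption \ref{A1} if and only if $\Delta x/h\to0$. Without truncation, no relation $\Delta x=h^q$ with $q>1/2$ gives this property (Theorem \ref{thmIff}).
\end{itemize}
Thus for $\Delta x=h^q$ with $1/2<q\le1$, linear interpolation converges and truncated high order interpolation in general does not.

The proof builds a pattern of amplitude $O(h)$ at the scale of the grid which the scheme reproduces exactly, a little lower at each step. Tensorization turns a small one dimensional overshoot into a deep and narrow well between the nodes. Each node has its own controls aiming at this well, and these controls redraw the pattern. If $\Delta x$ is not small compared with $h$, the slope of the solution hides the well from the truncation. The tools are classical ones: tensor powers, Sidon sets, a gliding hump and Baire's theorem.

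The dimension obtained is large ($N=62$ for quadratic interpolation, with no attempt at optimization). In Section \ref{secSchemes} we check the assumptions for GLL, spline and ENO interpolators. For GLL interpolators we also show that approximate solutions, the objects of the framework of \cite{War13}, fail to converge for generic constant coefficients in our class of examples. In Section \ref{secTest} we show that for quadratic interpolation approximate solutions already fail in dimension three, for one fixed first order equation and all meshes with $h=o(\Delta x)$. Dimensions one and two are left open.

The letter $C$ denotes various constants independent of $h$ and $\Delta x$.

\section{Main result}

We write $|\cdot|_0$ for the supremum norm, taken over the nodes when a grid function is involved, and $[\cdot]_1$ for the Lipschitz constant. The usual assumption on \eqref{HJB} is the following.

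\begin{Aassumption}
\label{A1}
The set $\A$ is a compact metric space. The functions $\sigma^\alpha,b^\alpha,f^\alpha$ are continuous in $\alpha$, and bounded and Lipschitz in $x$ uniformly in $\alpha$. Moreover $\sup_\alpha\left(\frac12[\sigma^\alpha]_1^2+[b^\alpha]_1\right)<1$.
\end{Aassumption}

Under \ref{A1} the comparison principle holds for bounded functions, and \eqref{HJB} has a unique bounded viscosity solution $u$, see \cite{BJ02}.

Let $X\subset\R$ be a locally finite set with $0\in X$ and $X+1=X$, and let $d$ be the smallest distance between two of its points. A one dimensional interpolator $R$ maps each bounded function $\phi$ on $X$ to a continuous function $R\phi$ on $\R$, with $R\phi=\phi$ on $X$ and $|R\phi|_0\le C|\phi|_0$. It need not be linear.

\begin{Iassumption}
\label{I1}
(Invariance) $R$ commutes with integer translations, and $R(c_1\phi+c_2)=c_1R\phi+c_2$ for all real $c_1,c_2$.
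\end{Iassumption}

\begin{Iassumption}
\label{I2}
(Overshoot) There are an integer $L$ and an $L$-periodic function $\phi:X\to[0,1]$ such that $\psi=R\phi$ satisfies $\Lambda:=\max|\psi|>1$. Modulo $L$, the points where $|\psi|=\Lambda$ lie in an interval of length less than $L/2$.
\end{Iassumption}

The nodes are the points of $\Delta x\,X^N$. The interpolator $I$ is obtained by rescaling $R$ and applying it to each variable in turn, in a fixed order. The cells are the closed cubes $\Delta x(k+[0,1]^N)$, $k\in\Z^N$. A point $x$ is assigned to the cell with $k_j=\lfloor x_j/\Delta x\rfloor$. If $\underline U$ and $\overline U$ are the smallest and largest nodal values of $U$ in this cell, the truncated interpolator of \cite{War13} is
\[
\hat IU(x)=\max\big\{\underline U,\min\{IU(x),\overline U\}\big\}.
\]
The truncated scheme is \eqref{T} with $J=\hat I$, and the untruncated scheme is \eqref{T} with $J=I$.

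\begin{definition}
A bounded grid function $U$ is an {\bf $\epsilon$ solution} if $|U-TU|_0\le\epsilon h$. It is an {\bf exact solution} if $U=TU$.
\end{definition}

We first recall the positive result of \cite{War13}, with its short proof.

\begin{proposition}
\label{propWarin}
Assume \ref{A1}. For the truncated scheme and $h$ small, every $\epsilon$ solution $U$ satisfies $|U-u|_0\le C(h^{1/4}+\Delta x/h+\epsilon)$, and
\[
|T^k0-u|_0\le C\left(h^{1/4}+\Delta x/h+e^{-hk}\right).
\]
\end{proposition}

\begin{proof}
The scheme without interpolation, posed on all of $\R^N$, has a solution $v_h$ which is bounded and Lipschitz uniformly in $h$ and satisfies $|v_h-u|_0\le Ch^{1/4}$, see \cite{BJ02}. Since $\hat IU$ lies between two nodal values of a cell, $|\hat IU-v_h|\le|U-v_h|_0+C\Delta x$ everywhere. Hence $|TU-v_h|_0\le(1-h)|U-v_h|_0+C\Delta x$, and both bounds follow.
\end{proof}

In the rest of this section we assume \ref{I1} and \ref{I2}. We begin by constructing the pattern.

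Let $y^-\le y^+$ be the first and last maximum points of $|\psi|$ in the interval of \ref{I2}. For $0<t<L$, the point $y^-+t$ can be a maximum point only if $t<L/2$, and $y^++t$ only if $t>L/2$. Since $X$ is finite modulo $L$, there is $\gamma\in(0,1)$ such that
\begin{equation}
\label{gap}
\min_\pm|\psi(y^\pm+\xi'-\xi)|\le\gamma\Lambda\quad\mbox{for all }\xi,\xi'\in X\mbox{ with }\xi'-\xi\notin L\Z.
\end{equation}
We fix an even integer $n\ge6$, put
\[
N=n+2,\qquad P=2n+3,\qquad B=\Lambda^n,
\]
and take $n$ so large that
\begin{equation}
\label{choice}
n(1-\gamma)\ge3,\qquad B\ge1+8P.
\end{equation}

Let $Q=2^{n+2}$ and $S=\{1,2,4,\dots,2^{n+1}\}$. This is a Sidon set modulo $Q$: the residue of $p+p'$, for $p,p'\in S$, determines the unordered pair $\{p,p'\}$. Define $\chi$ on $\Z/2Q\Z$ by $\chi=1$ on $S$, $\chi=-1$ on $S+Q$ and $\chi=0$ elsewhere, so that $\chi(l+Q)=-\chi(l)$. On the group $\mathcal G=(\Z/2Q\Z)\times(\R/L\Z)^n$ we set
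\[
W(l,y)=\chi(l)\prod_{j=1}^n\psi(y_j),\qquad W^+=\max(W,0).
\]
Let $\ZZ\subset\mathcal G$ be the finite set of the points $(l,\xi)$ with $\xi\in X^n$ modulo $L$. We have $|W|\le B$ on $\mathcal G$ and $|W|\le1$ on $\ZZ$. Our set of controls is $\A=\ZZ\times\{0,1\}$.

\begin{lemma}
\label{lemPattern}
For each $\alpha=(z,e)\in\A$ there are $v_3^\alpha,\dots,v_P^\alpha\in\mathcal G$ with the following properties.
\begin{itemize}
\item[(a)] The factor $\chi$ vanishes at each point $z-v_i^\alpha$. Each value $W(z+v_i^\alpha)$ lies in $[1,B]$, and
\[
\sum_{i=3}^PW(z+v_i^\alpha)=2nB+1+8P-4P(1-e)(1-W(z)).
\]
\item[(b)] For every $z'\in\ZZ$ different from $z$,
\[
\sum_{i=3}^P\sum_\pm W^+(z'\pm v_i^\alpha)\le(2n-1)B.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $z=(l,\xi)$ and $\mathbf 1=(1,\dots,1)\in\R^n$. By the Sidon property, at most two elements $p$ of $S$ satisfy $2l-p\in S$ modulo $Q$. Choose a set $S_l$ of $n$ other elements of $S$. The first $2n$ vectors are
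\[
(p-l,\ y^-\mathbf 1-\xi)\quad\mbox{and}\quad(p-l,\ y^+\mathbf 1-\xi),\qquad p\in S_l.
\]
As $n$ is even, the continuous function $\psi^n$ equals $B$ at $y^\pm$. It is at most $1$ on $X$. So by \eqref{choice} there is $y\in\R$ such that
\[
\psi(y)^n=1+8P-4P(1-e)(1-W(z))\in[1,B].
\]
The last vector is $(p-l,\,y\mathbf 1-\xi)$, for some $p\in S_l$. Property (a) follows from these definitions.

We turn to (b). The last vector contributes at most $2B$, so it is enough to bound the contribution of the first $2n$ by $(2n-3)B$. Let $z'=(l',\xi')$.

Suppose first that $l'\not\equiv l$ modulo $Q$. By the Sidon property, $l'-l+p\in S$ modulo $Q$ for at most one $p\in S$, and $l'+l-p\in S$ modulo $Q$ for at most two. At most six terms are nonzero, and $6B\le(2n-3)B$.

Suppose now that $l'\equiv l$ modulo $Q$. Then $\chi$ vanishes at all the points $z'-v_i^\alpha$. If $\xi'\ne\xi$, we apply \eqref{gap} to a coordinate in which they differ. The two vectors associated with a given $p$ contribute at most $(1+\gamma)B$, and $n(1+\gamma)\le2n-3$ by \eqref{choice}. If $\xi'=\xi$, then $l'=l+Q$ and $W(z'+v_i^\alpha)=-B$ for these $2n$ vectors, so their contribution is zero.
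\end{proof}

We complete the list by $v_1^\alpha=(Q/2,0)$ and $v_2^\alpha=(-Q/2,0)$. Points of $\R^N$ are written $x=(x_0,x_1,x')$ with $x'\in\R^n$. With a node $x$ we associate
\[
z(x)=\big(\lfloor x_1/\Delta x\rfloor,\ x'/\Delta x\big)\in\ZZ,\qquad w(x)=W(z(x))\in[-1,1].
\]

\begin{definition}
We denote by $\Sigma$ the set of families $\sigma=(\sigma^\alpha)_{\alpha\in\A}$ of constant $N\times P$ matrices with a common first row of the form $(s,s,0,\dots,0)$, $\frac12<s<2$. A family is {\bf resonant} for $(h,\Delta x)$ if, for all $\alpha$ and $i$, the first two coordinates of $\sqrt{hP}\,\sigma_i^\alpha/\Delta x$ are integers and its last $n+1$ coordinates represent $v_i^\alpha$ in $\mathcal G$.
\end{definition}

The set $\Sigma$ is open in a finite dimensional vector space. Resonance only prescribes residues. So when $\Delta x/\sqrt h$ is small, a given family of $\Sigma$ is within $C\Delta x/\sqrt h$ of a resonant one. We fix $\bar\sigma\in\Sigma$ with $s=1$ and $a^\alpha=\mathrm{Id}$ for all $\alpha$. For example, let the first two columns be the first basis vector, the next $N-1$ columns be $\sqrt2$ times the other basis vectors, and the remaining ones be zero.

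We also fix two smooth functions. The first, $\eta:\R\to[0,1]$, is $2\pi$-periodic, not identically zero, and supported in $[\frac\pi4,\frac{3\pi}4]+2\pi\Z$. The second, $g:\R^{n+1}\to[-1,1]$, is periodic and satisfies $g(\xi_1,\xi')=W(\lfloor\xi_1\rfloor,\xi')$ on $X^{n+1}$. For $\sigma\in\Sigma$ and $\beta,\delta\in[0,1]$, we call $E(\sigma,\beta,\delta)$ the equation \eqref{HJB} with $b^\alpha=0$ and
\begin{equation}
\label{costs}
f^\alpha(x)=\cos x_0+\beta\eta(x_0)\Big[\ell^\alpha-\delta\,g\Big(\frac{x_1}{\Delta x},\frac{x'}{\Delta x}\Big)\Big],\qquad\ell^{(z,e)}=e\,(1-W(z))\ge0.
\end{equation}
For $\delta=0$ its solution is
\[
u_s(x)=\frac{\cos x_0}{1+s^2}.
\]
For general $\delta$, comparison gives $|u-u_s|_0\le\delta$.

The next lemma computes one step of the scheme exactly. It uses the notation
\begin{gather*}
Am(x_0)=m(x_0)+\frac1P\left[m(x_0+s\sqrt{hP})-2m(x_0)+m(x_0-s\sqrt{hP})\right],\\
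\Gamma=\frac{2nB+1+8P}{2P}>4,\qquad G(\theta)=(1-h)\Gamma\theta-\min\{2(1-h)\theta,1\}.
\end{gather*}
The operator $A$ is a convex combination of translations, and $0\le G(\theta)\le\Gamma\theta$ for $\theta\ge0$.

\begin{lemma}
\label{lemStep}
Consider $E(\sigma,\beta,\delta)$ with $\sigma$ resonant and $h<1$. Let $m$ be bounded, $\theta\ge0$, and
\begin{equation}
\label{ansatz}
U(x)=m(x_0)-\rho(x_0)w(x),\qquad\rho=\theta h\beta\eta.
\end{equation}
For the truncated scheme, assume also that for each $x_0\in\Delta x\,X$ the closed interval assigned to $x_0$ contains a point $x_0^*\in\Delta x\,X$ with
\begin{equation}
\label{hidden}
m(x_0^*)+\rho(x_0^*)\le m(x_0)-B\rho(x_0).
\end{equation}
Then $TU$ has the form \eqref{ansatz}, with $m$ and $\theta$ replaced by
\begin{equation}
\label{rec}
\tilde m=(1-h)Am+h\cos-h\beta G(\theta)\eta,\qquad\tilde\theta=\min\{2(1-h)\theta,1\}+\delta.
\end{equation}
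\end{lemma}

\begin{proof}
Fix a node $x$. We write $z=z(x)$, $w=w(x)$, $m=m(x_0)$ and $\rho=\rho(x_0)$.

For every control, the four feet of the columns $1$ and $2$ are nodes. Each of the two hyperplanes with first coordinate $x_0\pm s\sqrt{hP}$ contains two of them. Their classes in $\ZZ$ differ by $(Q,0)$, so the pattern cancels. The four values add up to $2m(x_0+s\sqrt{hP})+2m(x_0-s\sqrt{hP})$.

A foot of a column $i\ge3$ has first coordinate $x_0$ and second coordinate in $\Delta x\,X$. Interpolation in these two variables is only an evaluation. Applying \ref{I1} to each of the other variables, we get at this foot
\[
IU=m-\rho\,W(z\pm v_i^\alpha).
\]
The cell of the foot contains nodes with first coordinate $x_0$, and nodes with first coordinate $x_0^*$. For the truncated scheme, \eqref{hidden} therefore gives
\begin{equation}
\label{bounds}
\overline U\ge m-\rho,\qquad\underline U\le m-B\rho.
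\end{equation}

Consider the two controls $\alpha=(z,e)$. By Lemma \ref{lemPattern}(a) and \eqref{bounds}, the truncation is inactive at the feet with the sign $+$. At a foot with the sign $-$ we have $IU=m$. This is also the value of $U$ at the nodes of the cell which share the first two coordinates of the foot, so the truncation is inactive there too. Put
\[
K=(1-h)\big(Am(x_0)-\Gamma\rho\big)+h\cos x_0-h\beta\delta\eta(x_0)w.
\]
By Lemma \ref{lemPattern}(a), the expression in braces in \eqref{T} equals
\[
K+2(1-h)\rho\,(1-w)\quad\mbox{for }e=0,\qquad K+h\beta\eta(x_0)(1-w)\quad\mbox{for }e=1.
\]

Consider any other control $\alpha$. At each foot of a column $i\ge3$, with or without truncation,
\[
JU\ge\min\{IU,m-\rho\}\ge m-\rho\big(W^+(z\pm v_i^\alpha)+1\big).
\]
By Lemma \ref{lemPattern}(b) and \eqref{choice}, the sum of the numbers $m-JU$ over these feet is at most $\rho((2n-1)B+2P)\le2nB\rho$. For the control $(z,0)$ the same sum is at least $2nB\rho$. As $\ell^\alpha\ge0=\ell^{(z,0)}$, the control $\alpha$ does no better than $(z,0)$. Hence
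\[
(TU)(x)=K+(1-w)\,h\beta\eta(x_0)\min\{2(1-h)\theta,1\},
\]
which is \eqref{rec}.
\end{proof}

\begin{remark}
\label{remCells}
The proof is unchanged if the truncation at each foot is done with any closed cell containing this foot, provided that for $i\ge3$ the first factor of the cell is the interval assigned to $x_0$.
\end{remark}

The wrong limit will be the periodic solution $V=V(x_0)$ of
\begin{equation}
\label{wrong}
V-s^2V''=\cos x_0-(\Gamma-1)\beta\eta(x_0).
\end{equation}
The difference $u_s-V$ is the convolution of $(\Gamma-1)\beta\eta$ with $\frac1{2s}e^{-|\cdot|/s}$. So there is $\kappa_0>0$, independent of $s$ and $\beta$, such that
\begin{equation}
\label{distance}
u_s-V\ge\kappa_0\beta\quad\mbox{everywhere.}
\end{equation}
We put
\[
\beta_0=\min\Big\{1,\ \frac1{40\,\Gamma[\eta]_1},\ \frac d{80(B+1)}\Big\}.
\]

\begin{proposition}
\label{propDyn}
Let $h\le\frac15$, $\Delta x\le\frac\pi{12}$ and $0\le\delta\le h2^{-1/h}$, and let $\sigma$ be resonant. Let $0<\beta\le\beta_0\min(1,\Delta x/h)$ for the truncated scheme, and $0<\beta\le\beta_0$ for the untruncated one. Then the scheme for $E(\sigma,\beta,\delta)$ has an exact solution $U$ with $|U-V|_0\le Ch$. If $\delta>0$, then moreover
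\begin{equation}
\label{geom}
|T^k0-U|_0\le C(1-h)^{k-k_0}\quad\mbox{for }k\ge k_0:=\lceil3+3\log(1/\delta)\rceil.
\end{equation}
The constant $C$ does not depend on $\sigma$, $\beta$ or $\delta$.
\end{proposition}

\begin{proof}
We first give a criterion for \eqref{hidden}. Suppose that $m=\mu\cos-r$ and that, for some $\tau\ge0$,
\begin{equation}
\label{criterion}
\mu\ge\tau/5,\qquad[r]_1\le2\Gamma\beta[\eta]_1\tau,\qquad\theta\le4\tau.
\end{equation}
If $\eta(x_0)=0$, take $x_0^*=x_0$. Otherwise let $x_0^*$ be the right end of the interval assigned to $x_0$, so that $d\Delta x\le x_0^*-x_0\le\Delta x$. Between these two points $\sin\ge\frac12$. Since $[r]_1\le\tau/20$,
\[
m(x_0)-m(x_0^*)\ge\frac{\tau d\Delta x}{20}\ge4(B+1)\tau h\beta\ge(B+1)|\rho|_0,
\]
which gives \eqref{hidden}. Note also that
\[
(1-h)A\cos=\omega\cos,\qquad\mbox{with }1>\omega\ge(1-h)(1-hs^2)\ge1-5h\ge0.
\]

We now construct $U$. The value $\theta=1+\delta$ is fixed by \eqref{rec}. For this value the map $m\mapsto\tilde m$ is a contraction of ratio $1-h$ on the continuous $2\pi$-periodic functions. Its fixed point is $m=\mu\cos-r$, with
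\[
\mu=\frac h{1-\omega}\ge\frac15,\qquad r=h\beta G(1+\delta)\sum_{k\ge0}(1-h)^kA^k\eta.
\]
So \eqref{criterion} holds with $\tau=1$, and by Lemma \ref{lemStep} the function $U$ of \eqref{ansatz} is an exact solution. We have $G(1+\delta)=\Gamma-1+O(h)$ and $AV=V+hs^2V''+O(h^2)$. By \eqref{wrong} the contraction moves $V$ by $O(h^2)$, so $|m-V|_0\le Ch$. As $|\rho|_0\le2h$, we get $|U-V|_0\le Ch$.

Finally let $\delta>0$, and let $(m_k,\theta_k)$ be defined by \eqref{rec} starting from $(0,0)$. Then $\theta_k\le\min(2,2^k\delta)$. Moreover $m_k=\mu_k\cos-r_k$, with $\mu_0=0$, $r_0=0$ and
\[
\mu_{k+1}=\omega\mu_k+h,\qquad r_{k+1}=(1-h)Ar_k+h\beta G(\theta_k)\eta.
\]
Put $\tau_k=1-(1-h)^k$. Summing the geometric series gives
\[
\mu_k\ge\frac{1-(1-5h)^k}5\ge\frac{\tau_k}5,\qquad[r_k]_1\le2\Gamma\beta[\eta]_1\tau_k.
\]
For $1\le k\le1/h$ we have $\theta_k\le h\le\tau_k$. For $k>1/h$ we have $\tau_k>\frac12$, hence $\theta_k\le4\tau_k$. Thus \eqref{criterion} holds for every $k$. By Lemma \ref{lemStep} and induction,
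\[
T^k0=m_k-\theta_kh\beta\eta\,w.
\]
Since $2(1-h)\ge\frac85$, we have $\theta_k\ge\min\{(8/5)^{k-1}\delta,1\}$ for $k\ge1$. Hence $\theta_k=1+\delta$ for $k\ge k_0$. From then on $m_k$ is iterated by the contraction above. As $|m_k|_0\le1+2\Gamma$ for all $k$, this proves \eqref{geom}.
\end{proof}

We can now state the two main results. The first concerns the error bound \eqref{known}.

\begin{theorem}
\label{thmBound}
Assume \ref{I1} and \ref{I2}. There are a dimension $N$, a finite set $\A$ and positive constants $\kappa,C,C_0,C_1,\dots$, depending only on $R$, with the following property. For each of the two schemes and each mesh with $h\le\kappa$ and $\Delta x^2\le\kappa h$, there is an equation \eqref{HJB} with $b^\alpha=0$, constant $\sigma^\alpha$ and
\[
|a^\alpha-\mathrm{Id}|\le C\frac{\Delta x}{\sqrt h}\le\frac12,\qquad|\D^if^\alpha|_0\le C_i\quad\mbox{for all }i\ge0,
\]
such that $T^k0$ converges uniformly to an exact solution $U$, and at every node
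\begin{align*}
u-U&\ge\kappa\min(1,\Delta x/h)-Ch&&\mbox{for the truncated scheme,}\\
u-U&\ge\kappa-Ch&&\mbox{for the untruncated scheme.}
\end{align*}
For the same equation, the scheme with multilinear interpolation has error at most $C(h+\Delta x^2/h)$.
\end{theorem}

\begin{proof}
Take $\sigma$ resonant and within $C\Delta x/\sqrt h$ of $\bar\sigma$. Take for $\beta$ the largest value allowed in Proposition \ref{propDyn}, and $\delta=\min(h2^{-1/h},e^{-1/\Delta x})$. Then $\delta\Delta x^{-i}$ is bounded for each $i$, which gives the bounds on $f^\alpha$. By Proposition \ref{propDyn}, \eqref{distance} and $|u-u_s|_0\le h$, the iterates converge to an exact solution with $u-U\ge\kappa_0\beta-Ch$.

With multilinear interpolation, $T$ is a contraction of ratio $1-h$ and $|Tu_s-u_s|_0\le C(h^2+\Delta x^2)$. This gives the last assertion.
\end{proof}

\begin{remark}
Let $\Delta x=h^q$ with $1<q\le5/4$. In this dimension the worst case error of the truncated scheme is exactly of order $h^{q-1}$. The condition $q\ge5/4$, used in \cite{War13} to reach the rate $1/4$, is therefore necessary for a bound that depends only on norms of the data.
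\end{remark}

In Theorem \ref{thmBound} the equation changes with the mesh. In the next theorem it is fixed.

\begin{theorem}
\label{thmIff}
Assume \ref{I1} and \ref{I2}, and let $N$ be as above. Consider meshes $(h_j,\Delta x_j)$ and numbers of iterations $k_j$ such that
\[
h_j\to0,\qquad\Delta x_j^2/h_j\to0,\qquad h_jk_j\to\infty.
\]
Let $T_j$ be the operator \eqref{T} on the $j$-th mesh. For the truncated scheme the following are equivalent:
\begin{itemize}
\item[(i)] $\Delta x_j/h_j\to0$;
\item[(ii)] $|T_j^{k_j}0-u|_0\to0$ for every equation in $\R^N$ satisfying \ref{A1};
\item[(iii)] the same holds for every uniformly elliptic equation in $\R^N$ satisfying \ref{A1} with finitely many controls, no drift, and data with bounded derivatives of all orders.
\end{itemize}
For the untruncated scheme, (iii) is false whenever $\Delta x_j\ge h_j^q$ for some fixed $q$.
\end{theorem}

\begin{proof}
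Proposition \ref{propWarin} shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, we pass to a subsequence with $\Delta x_j\ge\nu h_j$ for some $\nu\in(0,1]$, and put $\beta=\nu\beta_0$. For the untruncated scheme we put $\beta=\beta_0$. In both cases we construct an equation which contradicts (iii).

Let $\delta_j=h_j2^{-1/h_j}$, and let $\sigma^{(j)}\to\bar\sigma$ be resonant for the $j$-th mesh. Call $U_j$ the result of $k_j$ iterations from $0$ for $E(\sigma^{(j)},\beta,\delta_j)$. In \eqref{geom} the product $h_jk_0$ stays bounded, while $h_jk_j\to\infty$. So by Proposition \ref{propDyn} and \eqref{distance}, for $j$ large,
\begin{equation}
\label{model}
\tfrac12\cos x_0-U_j(x)\ge\tfrac34\kappa_0\beta\quad\mbox{at every node.}
\end{equation}

Choose smooth functions $\zeta_j:\R\to[0,1]$ with disjoint compact supports going to infinity, and with derivatives of each order bounded uniformly in $j$. We require that $\zeta_j=1$ on an interval with center $p_j\in\Delta x_j\Z$ and radius $k_j(2\sqrt{h_jP}+\Delta x_j)$. Define
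\begin{align*}
\sigma(x)&=\bar\sigma+\sum_{j\ge j_0}\zeta_j(x_0)\big(\sigma^{(j)}-\bar\sigma\big),\\
f^\alpha(x)&=\cos x_0+\beta\eta(x_0)\Big[\ell^\alpha-\sum_{j\ge j_0}\zeta_j(x_0)\,\delta_j\,g\Big(\frac{x_1}{\Delta x_j},\frac{x'}{\Delta x_j}\Big)\Big].
\end{align*}
The lower bound on $\Delta x_j$ gives $\delta_j\Delta x_j^{-i}\to0$ for every $i$, so these data have bounded derivatives of all orders. For $j_0$ large the equation is uniformly elliptic and satisfies \ref{A1}, and $\frac12\cos x_0$ solves it up to a residual of at most $\frac14\kappa_0\beta$. By comparison, its solution satisfies $|u-\frac12\cos x_0|_0\le\frac14\kappa_0\beta$.

At a node of the $j$-th grid where $\zeta_j(x_0)=1$, the data are those of $E(\sigma^{(j)},\beta,\delta_j)$. The first coordinate of each foot belongs to $\Delta x_jX$. So one step of the scheme at this node only uses nodes whose first coordinate is within $2\sqrt{h_jP}+\Delta x_j$ of $x_0$. By induction on the number of steps, $T_j^{k_j}0=U_j$ at the nodes with $x_0=p_j$. At these nodes \eqref{model} gives $u-T_j^{k_j}0\ge\frac12\kappa_0\beta$ for all large $j$.
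\end{proof}

\begin{remark}
The norm in Theorem \ref{thmIff} is the supremum norm on $\R^N$, as in \eqref{known}, and the error is exhibited at points which go to infinity. Propositions \ref{propGeneric} and \ref{propThree} below give fixed periodic equations for which $\epsilon$ solutions fail to converge on a bounded set.
\end{remark}

\section{Some numerical schemes}
\label{secSchemes}

We say that $R$ is local if there is $r\ge1$ such that $R\phi(x)$ depends only on the values of $\phi$ in $[x-r,x+r]$. It is exact on quadratic polynomials if $R\phi(x)=p(x)$ whenever these values are those of a polynomial $p$ of degree at most two.

\begin{lemma}
\label{lemOver}
Let $R$ be local and satisfy \ref{I1}. Then \ref{I2} holds if $R$ is exact on quadratic polynomials. It also holds if $R$ is linear and has a negative weight at some point.
\end{lemma}

\begin{proof}
In the first case, take $y\notin X$ and $\phi_0(x)=\max(0,r^2-(x-y)^2)$. Then $R\phi_0(y)=r^2>\max_X\phi_0>0$, and we divide $\phi_0$ by its maximum on $X$. In the second case, let $y$ be a point with a negative weight, and let $\phi_0$ be the indicator of the nodes with a positive weight at $y$. The weights add up to $1$, so $R\phi_0(y)>1$.

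In both cases $\phi_0$ maps $X$ to $[0,1]$, vanishes outside $[y-r,y+r]$, and satisfies $R\phi_0(y)>1$. Let $\phi$ be its periodic extension with an integer period $L>8r$. Then $R\phi(y)>1$ and $R\phi$ vanishes outside $[y-2r,y+2r]+L\Z$, which gives \ref{I2}.
\end{proof}

In particular, among local linear interpolators satisfying \ref{I1}, Theorems \ref{thmBound} and \ref{thmIff} apply to all those which are not monotone.

\subsection{The truncated GLL scheme}

Here $X\cap[0,1]$ consists of the $M+1$ GLL nodes, and $R$ is Lagrange interpolation of degree $M$ on each interval $[k,k+1]$. This gives the semi-Lagrangian scheme of \cite{War13}. For every $M\ge2$, \ref{I1} is clear and \ref{I2} follows from Lemma \ref{lemOver}.

For $M=2$ we have $X=\frac12\Z$. We may take $L=2$ and $\phi=(1,1,0,0)$ at the nodes $0,\frac12,1,\frac32$. Then $\psi(x)=1+x-2x^2$ on $[0,1]$ and $\psi(x+1)=1-\psi(x)$. This gives $\Lambda=\frac98$, $y^\pm=\frac14$ and $\gamma=\frac59$. Condition \eqref{choice} holds for $n=60$, that is $N=62$.

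Resonant families are exceptional for one given mesh. Along a sequence of meshes, however, a generic family comes close enough to resonance infinitely often.

\begin{proposition}
\label{propGeneric}
Consider the truncated GLL scheme with $M\ge2$. Suppose that $h_j\to0$, $\Delta x_j^2/h_j\to0$ and $\Delta x_j\ge\nu h_j$ with $\nu\in(0,1]$. Let $\beta=\nu\beta_0$ and let $\epsilon_j>0$ be arbitrary. Then for every $\sigma$ in a dense $G_\delta$ subset of $\Sigma$ and for infinitely many $j$, the scheme for $E(\sigma,\beta,0)$ has an $\epsilon_j$ solution $U_j$ with
\[
u-U_j\ge\kappa_0\beta/2\quad\mbox{at every node.}
\]
\end{proposition}

These equations have constant coefficients and smooth periodic costs. All those with $\sigma$ near $\bar\sigma$ are uniformly elliptic.

\begin{proof}
Let $O_j$ be the interior of the set of $\sigma\in\Sigma$ for which such a $U_j$ exists. We claim that for $j$ large, $O_j$ contains every family $\sigma^*$ which is resonant for the $j$-th mesh.

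Let $U$ be the exact solution given by Proposition \ref{propDyn} for $\sigma^*$ and $\delta=0$. For $j$ large, $u_s-U\ge\frac34\kappa_0\beta$, and $u_s$ depends continuously on $s$. Now let $\sigma\to\sigma^*$ in $\Sigma$, with $j$ fixed. The feet move by a uniformly small amount, and those of the columns $i\ge3$ keep their first coordinate. The original feet occupy finitely many positions relative to the cells. So for $\sigma$ close to $\sigma^*$, the cell assigned to each moved foot contains the original foot. Since $IU$ is Lipschitz on $\R^N$, Remark \ref{remCells} shows that the operator $T$ associated with $\sigma$ satisfies $|TU-U|_0\to0$. This proves the claim.

As $\Delta x_j/\sqrt{h_j}\to0$, each of the open sets $\bigcup_{j\ge j_0}O_j$ is dense in $\Sigma$. Their intersection is dense by Baire's theorem.
\end{proof}

\subsection{Other interpolators}

For the classical cubic spline on $X=\Z$, take $L=4$ and $\phi=(1,1,0,0)$. Then $\psi(x)=1+\frac34x(1-x)$ on $[0,1]$, $\psi$ decreases on $[1,2]$, and $\psi(x+2)=1-\psi(x)$. So \ref{I2} holds with $\Lambda=\frac{19}{16}$, and the theorems apply to the truncated splines of \cite{War16}.

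ENO interpolation \cite{OS91} of degree at least two is local and exact on quadratic polynomials. It selects its stencil by comparing absolute values of divided differences, so it satisfies \ref{I1} when ties are broken by a fixed rule. By Lemma \ref{lemOver} the theorems apply to it, with or without truncation.

\begin{remark}
Filters with a threshold depending on the mesh, as in \cite{FO13}, do not satisfy \ref{I1}. Neither does WENO interpolation with a positive regularization parameter. The monotone cubic interpolator of \cite{DJ13} is limited in each one dimensional sweep and does not satisfy \ref{I2}. Our results make no claim about these schemes.
\end{remark}

\section{A test case in dimension three}
\label{secTest}

This last example can be checked by hand and needs no resonance. It concerns the truncated quadratic scheme with $h\ll\Delta x$, which is the regime of the tests in \cite{War13}.

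Points of $\R^3$ are written $(x_1,x_2,x_3)$, and the nodes are $k\Delta x/2$ with $k\in\Z^3$. We take $\sigma^\alpha=0$ and $b^\alpha=\alpha$, with the eleven controls
\[
\A=\{-1,1\}^3\cup\{(3,0,0),(0,3,0),(0,0,3)\}.
\]
With $\eta$ as before and $\beta>0$, we now set
\[
V(x)=\sum_{j=1}^3\cos x_j,\qquad\rho(x)=\beta\prod_{j=1}^3\eta(x_j),\qquad f^\alpha=V-\alpha\cdot\D V+3\rho.
\]
For the smooth function $V$, the left side of \eqref{HJB} equals $-3\rho$, which is not identically zero. Hence $V\ne u$.

A node is called low if $\lfloor k_1/2\rfloor$, $\lfloor k_2/2\rfloor$ and $\lfloor k_3/2\rfloor$ have the same parity, and high otherwise. The low nodes thus correspond to the repetition code $\{000,111\}$. Let $w=0$ at low nodes and $w=1$ at high nodes.

\begin{proposition}
\label{propThree}
Fix $\beta>0$ small enough. For all small $\Delta x$ and all $h\le\Delta x/6$, the function $U=V+\Delta x\,\rho\,w$ is an $\epsilon$ solution of the truncated quadratic scheme with
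\[
\epsilon=C\left(\Delta x+h/\Delta x\right).
\]
So if $\Delta x\to0$ and $h=o(\Delta x)$, the residual tends to zero while $U$ converges uniformly to $V\ne u$.
\end{proposition}

\begin{proof}
Along a grid line, $w$ is either constant or repeats the values $0,0,1,1$, starting at a cell vertex. It is nonconstant on all three lines through a low node, and on exactly one line through a high node. On such a line, the one sided derivatives of $\Delta x\,Iw$ in the two directions are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
direction & low vertex & low midpoint & high vertex & high midpoint\\
\hline
$+$ & $-1$ & $1$ & $1$ & $-1$\\
$-$ & $3$ & $-1$ & $-3$ & $1$\\
\hline
\end{tabular}
\end{center}
The one sided derivative $\partial_\alpha(\Delta x\,Iw)$ at a node is the sum, over the nonconstant lines through it, of $|\alpha_j|$ times the entry for the sign of $\alpha_j$. For $\alpha\in\A$ it is never below $-3$. At a low node or a high vertex, the value $-3$ is reached by some $\alpha\in\{-1,1\}^3$. At a high midpoint it is reached by one of the last three controls. Therefore
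\begin{equation}
\label{three}
\min_{\alpha\in\A}\partial_\alpha(\Delta x\,Iw)=-3\quad\mbox{at every node.}
\end{equation}

Fix a node $x$ and a control $\alpha$. Since $3h\le\Delta x/2$, the cell assigned to $x+h\alpha$ contains $x$. At the nodes $y$ of this cell,
\[
U(y)=V(x)+\D V(x)\cdot(y-x)+\rho(x)\Delta x\,w(y)+O(\Delta x^2).
\]
On the cell, the interpolant of the remainder has gradient $O(\Delta x)$, and $\Delta x\,Iw$ has second derivatives $O(1/\Delta x)$. Hence
\begin{equation}
\label{expansion}
IU(x+h\alpha)=U(x)+h\,\alpha\cdot\D V(x)+h\rho(x)\,\partial_\alpha(\Delta x\,Iw)(x)+O\big(h\Delta x+h^2/\Delta x\big).
\end{equation}

The same expansion holds for $\hat IU$. Indeed, if $\rho(x)>0$, then on the cell $\partial_jIU\le-2^{-1/2}+C\beta+C\Delta x<0$ for each $j$. So $IU$ lies between its values at two corners and the truncation is inactive. If $\rho(x)=0$, the piecewise multilinear interpolant of $U$ on the same nodes also satisfies \eqref{expansion}. It lies in $[\underline U,\overline U]$, so $\hat IU$ lies between it and $IU$.

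We insert the expansion in \eqref{T}. The terms $h\,\alpha\cdot\D V(x)$ cancel up to $O(h^2)$, and \eqref{three} cancels the cost $3h\rho(x)$. This leaves
\[
(TU)(x)-U(x)=h\big(V(x)-U(x)\big)+O\big(h\Delta x+h^2/\Delta x\big)=O\big(h\Delta x+h^2/\Delta x\big).\qedhere
\]
\end{proof}

For $\Delta x=h^q$ with $0<q<1$, the residual is $O(h^{\min(q,1-q)})$. For $q>1$, Proposition \ref{propWarin} shows that every sequence of $\epsilon$ solutions with $\epsilon\to0$ converges to $u$. So for $\epsilon$ solutions of the truncated quadratic scheme, the exponent $q=1$ is already the threshold in dimension three.

\end{document}
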